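\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\V}{\bm{V}}
\newcommand{\A}{\bm{A}}
\newcommand{\J}{\bm{J}}
\newcommand{\Id}{\bm{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
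\newcommand{\Loss}{\mathcal{L}_{\mathrm{MSE}}}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inprod}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning Orthogonal Multi-Index Models:\\ A Short Proof by Logarithmic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren and Lee \cite{RL} studied targets $f_*(\x)=\sum_{k=1}^P\phi(\bv_k^*\cdot\x)$ on $\R^d$, where the directions are orthonormal and the two lowest Hermite degrees of $\phi$ are $2$ and $L$. Their main theorem says that online SGD followed by ridge regression learns $f_*$ from $\tilde O(dP^{L-1})$ samples. We give a short proof. Its core is a single stopping-time argument for scale-invariant potentials, which treats the recovery of the subspace and of the directions together.

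For every $L\ge4$ we obtain the theorem with its original algorithm and parameters. For $L=3$ we show that the formal statement, with its constant step size, is false. The same short proof gives the claimed width and sample complexity in this case once the step size is lowered halfway through training.
\end{abstract}

\section{Introduction}

A multi-index model is a function on $\R^d$ that sees its input only through $P$ linear measurements. For $P=1$ and Gaussian inputs, the cost of online stochastic gradient descent (SGD) is governed by the information exponent, the lowest degree in the Hermite expansion of the link function \cite{BAGJ}. Ren and Lee \cite{RL} observed that one degree is no longer enough for $f_*(\x)=\sum_{k\le P}\phi(\bv_k^*\cdot\x)$. The quadratic part of $\phi$ reveals only the span of the $\bv_k^*$. The next part, of degree $L$, separates the directions inside this span, and it does so at a cost linear in $d$.

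Their proof follows this description phase by phase. It tracks a ratio of norms, the ratios between coordinates, the largest coordinate, and then the leading coordinate before and after it reaches a constant. Each quantity has its own expansion of the normalized update. These are compared with deterministic recursions through three stochastic Gronwall lemmas, one of which needs repeated recoupling because its recursion blows up.

We show that the trajectory does not have to be tracked. Let $R$ be the squared tangent of the angle between a neuron and its target direction. On a suitable cone, $\log(\eps+R)$ decreases on average at rate $\tilde\Omega(P^{1-L/2})$ whenever $R\ge\eps$, whichever phase the neuron is in. On this logarithmic scale the noise is small even when summed over the whole descent. So it is enough to add up a one-step inequality.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
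For every $L\ge3$, online SGD and ridge regression train a two-layer network of width $\tilde O(P)$ to fit $f_*$ using $\tilde O(dP^{L-1})$ samples. The step size is constant if $L\ge4$ and is lowered once if $L=3$.
\end{theorem}

\paragraph{Organization}
Section~\ref{sec:setup} states the result. Section~\ref{sec:gf} computes the drift of the potentials, and Section~\ref{sec:sgd} contains the entire analysis of SGD. Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:prelim} and~\ref{app:stage2} treat the gradients, the initialization and the ridge step, and Appendix~\ref{app:main} assembles the proof. Appendix~\ref{app:counter} contains the counterexample for $L=3$; the proof of the theorem does not use it.

\subsection{Related work}

The closest work is \cite{RL}. We take two ideas from it: normalization cancels in ratios, and width $\tilde O(P)$ gives each direction a neuron that favors it by a relative margin of order $1/\log P$. We use none of its lemmas.

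In technique, the closest work is the analysis of online ICA by Li and Jordan \cite{LJ}, which builds on \cite{LWLZ}. They use coordinate ratios, the tangent of the angle, and two successive step sizes, and they follow each coordinate through several regions. The splitting of SGD into drift, martingale and remainder up to an exit time is standard; see \cite{BAGJ}. The Hermite computation is as in \cite{GLM}. For the ridge step we adapt the leave-one-out argument of Zhang \cite{Zhang} (see also \cite{MR}) to unbounded features.

Other results on additive targets address different regimes. The SGD guarantees of \cite{OSSW,RNWL} require information exponent larger than $2$. The recent paper \cite{ZXDF} allows low-order terms, but studies a modified gradient flow on the square loss with more than $d^3$ samples. We know of no other proof of the theorem of \cite{RL}.

\subsection{Our contributions}

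\begin{itemize}
\item We replace the phase-by-phase analysis by one drift bound and one stopping time (Lemma~\ref{lem:drift} and Proposition~\ref{prop:sgd}). The only martingale tool is Burkholder's inequality. The assumptions $P\ge\log^Cd$ and $\delta>\exp(-\log^Cd)$ of \cite{RL}, where $\delta$ is the failure probability, are not needed.
\item We close two gaps in the original argument. Appendices C and D of \cite{RL} bound the $L^1$ error, while the theorem concerns the squared error. They also ask each neuron for accuracy $\eps_*^2/P^2$, where $\eps_*$ is the target error. For this, their strong recovery lemma needs step size $\tilde O(\eps_*^2/(dP^3))$, which is below the stated one when $L<6$. Our ridge analysis avoids both problems for $L\ge4$. For $L=3$ the statement itself has to be corrected (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Setup and main result}\label{sec:setup}

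\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{X}_{L^s}=(\E|X|^s)^{1/s}$ and $a\wedge b=\min\{a,b\}$. The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\phi$. A tilde hides powers of $\log(d/(\eps_*\delta))$.

\subsection{Input and target function}

Let $d\ge2$, $1\le P\le d$ and $\x\sim\mathcal N(0,\Id_d)$. The target is $f_*(\x)=\sum_{k=1}^P\phi(\bv_k^*\cdot\x)$ with orthonormal $\bv_k^*$. By rotational invariance we take $\bv_k^*=\e_k$. Let $h_l$ be the normalized Hermite polynomials. The assumption on $\phi$ is that of \cite{RL}.

\begin{assumption}\label{ass}
For some $L\ge3$, we have $\phi=\hat\phi_2h_2+\sum_{l\ge L}\hat\phi_lh_l$ with $\hat\phi_2,\hat\phi_L\neq0$ and $\sum_l l\hat\phi_l^2<\infty$. For some $q>0$, both $|\phi(z)|$ and $|\phi'(z)|$ are at most $C(1+z^2)^{q/2}$.
\end{assumption}

\subsection{Learner model and the training algorithm}

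The learner is $f(\x;\ba,\V)=\sum_{i=1}^ma_i\phi(\bv_i\cdot\x)$, with $m$ even and $\bv_i\in\S^{d-1}$. Its loss is $\Loss(\ba,\V)=\frac12\E(f_*(\x)-f(\x;\ba,\V))^2$. The first $m/2$ neurons start independent and uniform on the sphere, and the others start at their negatives. Put $\g(\bv,\x)=f_*(\x)\phi'(\bv\cdot\x)\x$. Given independent samples $\x_t$, the algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
&\text{Stage 1:}&&\bv_{t+1,i}=\frac{\bv_{t,i}+\eta\,\g(\bv_{t,i},\x_t)}{\norm{\bv_{t,i}+\eta\,\g(\bv_{t,i},\x_t)}},\qquad 0\le t<T,\\
&\text{Stage 2:}&&\hat\ba=\argmin_{\ba}\ \frac1{4N}\sum_{n=1}^N\big(f_*(\x_{T+n})-f(\x_{T+n};\ba,\V_T)\big)^2+\lambda\norm{\ba}^2 .
\end{aligned}
\end{equation}
This is algorithm (1) of \cite{RL}. The analysis there uses $(\Id-\bv\bv^\top)\g$ in place of $\g$. Our proof covers both versions, because it uses $\g$ only through the next lemma, proved in Appendix~\ref{app:prelim}.

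\begin{lemma}[Mean and moments of the gradient]\label{lem:grad}
Fix $\bv\in\S^{d-1}$. Let $\g=\g(\bv,\x)$, in either version, and put $\gamma_k=\indi\{k\le P\}\sum_{l\ge2}l\hat\phi_l^2v_k^{l-2}$. Then
\begin{align}
\E\inprod{\g}{\bu}&=\textstyle\sum_{k}\gamma_kv_ku_k&&\text{for all }\bu\perp\bv,\label{eq:mean}\\
\norm{\inprod{\g}{\bu}}_{L^s}&\lesssim s^{q+3/2}\sqrt P\,\norm{\bu}&&\text{for all }\bu\in\R^d,\ s\ge2.\label{eq:moment}
\end{align}
\end{lemma}

\subsection{Main result}

We let Stage 1 take $T_1$ steps of size $\eta_1$ and then $T_2$ steps of size $\eta_2$, so that $T=T_1+T_2$. The two sizes may be equal. For a sufficiently large constant $C_0=C_0(\phi)$, set
\[
\ell=10\log\frac{dmNT}{\eps_*\delta},\qquad \Lambda=C_0\,\ell^{2q+9}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\eps_*,\delta\in(0,1]$. Suppose that
\begin{gather*}
m\ge C_0P\log\frac P\delta,\qquad N\ge\frac{\Lambda mP}{\eps_*\delta},\qquad\lambda=\frac{\eps_*\delta}P,\\
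\eta_1\le\frac1{\Lambda dP^{L/2}},\quad \eta_1T_1\ge\Lambda P^{L/2-1},\qquad
\eta_2\le\frac{\eps_*\delta}{\Lambda dP^2},\quad \eta_2T_2\ge\Lambda .
\end{gather*}
Then $\Loss(\hat\ba,\V_T)\le\eps_*$ with probability at least $1-O(\delta)$.
\end{theorem}

Thus $\tilde O(dP^{L-1}+dP^2/(\eps_*\delta))$ samples suffice for every $L\ge3$. We next specialize to the parameters of \cite[Theorem 2.1]{RL}, which are
\begin{equation}\label{eq:RL}
m=\tilde\Theta(P),\quad N=\tilde\Theta\Big(\frac{P^2}{\eps_*^2\delta^2}\Big),\quad
\eta=\tilde\Theta\Big(\frac{\eps_*^2\delta}{dP^{L/2}}\Big),\quad
T=\tilde O\Big(\frac{P^{L/2-1}}{\eta\eps_*^4\delta}\Big).
\end{equation}

\begin{corollary}\label{cor:RL}
Take the parameters \eqref{eq:RL} with suitable logarithmic factors, and any such $T\ge3\Lambda P^{L/2-1}/\eta$. With $\lambda=\eps_*\delta/P$, we have $\Loss(\hat\ba,\V_T)\le\eps_*$ with probability $1-O(\delta)$ in each of these cases:
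\begin{itemize}
\item[(a)] the step size is constantly $\eta$, and either $L\ge4$, or $L=3$ and $\eps_*\le P^{-1/2}$;
\item[(b)] $L=3$, and the step size changes from $\eta$ to $\eta/\sqrt P$ at time $\lfloor T/2\rfloor$.
\end{itemize}
\end{corollary}
\begin{proof}
All parameters are polynomial in $d/(\eps_*\delta)$, so $\Lambda=\tilde O(1)$. Apply Theorem~\ref{thm:main} with $T_1=\lfloor T/2\rfloor$. In case (a), the condition on $\eta_2=\eta$ follows from $\eps_*^2P^{-L/2}\le\eps_*P^{-2}$. The other conditions are immediate.
\end{proof}

The change of step size in (b) cannot be omitted.

\begin{proposition}[Counterexample for $L=3$]\label{prop:counter}
Let $\phi=h_2+h_3$ and $P=\lceil d^{1/100}\rceil$. Run \eqref{eq:alg} with a constant step size, where $m\le P^2$, $P^{-3}\le\eta d\le P^{-1}$ and $T\le dP^6$. With probability tending to $1$ as $d\to\infty$, we have $\inf_{\ba}\Loss(\ba,\V_T)\gtrsim\eta dP^2$.
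\end{proposition}

Fix $\delta$ and let $\eps_*=P^{-\alpha}$ with $0\le\alpha<1/2$. The parameters \eqref{eq:RL} satisfy these hypotheses, so for every $\lambda$ the loss is $\tilde\Omega(P^{1/2-2\alpha})\gg\eps_*$. In particular, the exponent $1/2$ in (a) is sharp.

\section{The gradient flow analysis}\label{sec:gf}

Neurons do not interact in Stage 1, so we study one neuron $\bv$ and the direction $\e_1$. For $v_1>0$, put
\[
r_k=\frac{v_k}{v_1},\qquad R=\sum_{k=2}^dr_k^2 .
\]
On the sphere, $1+R=v_1^{-2}$. We work in the regions
\[
\cC(D,\Delta)=\big\{\bv\in\S^{d-1}:\ v_1>0,\ \ R\le D,\ \ r_k^2\le1-\Delta\text{ for }2\le k\le P\big\}.
\]
Fix $\eps\in(0,1/4]$ and define $P$ potentials,
\[
\Psi_1=\log(\eps+R),\qquad \Psi_j=\log(1+r_j^2)\quad(2\le j\le P).
\]
The first measures progress, and together they keep the neuron in the region. All have the form
\[
\Psi_j(\bv)=\log\frac{\bv^\top\A\bv}{v_1^2},\qquad\text{so that}\qquad
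\nabla\Psi_j(\bv)=\frac{2\A\bv}{\bv^\top\A\bv}-\frac{2\e_1}{v_1}.
\]
Here $\A=\diag(\eps,1,\dots,1)$ for $j=1$, and $\A=\e_1\e_1^\top+\e_j\e_j^\top$ otherwise. The potentials are unchanged by normalization, and $\nabla\Psi_j(\bv)\perp\bv$. By \eqref{eq:mean}, the population gradient flow decreases $\Psi_j$ at the rate
\begin{equation}\label{eq:mu}
\mu_j(\bv):=-\E\inprod{\g(\bv,\x)}{\nabla\Psi_j(\bv)}=\frac{2}{\bv^\top\A\bv}\sum_{k=2}^dA_{kk}(\gamma_1-\gamma_k)v_k^2 .
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
Let $D\ge1$, $\Delta\in(0,1)$ and $\bv\in\cC(D,\Delta)$. Then $\mu_j(\bv)\ge0$ for all $j$. If $R\ge\eps$, then $\mu_1(\bv)\gtrsim\Delta(P\wedge D)^{1-L/2}$.
\end{lemma}
\begin{proof}
For $2\le k\le P$ we have $1-|r_k|\ge\Delta/2$, and therefore
\[
\gamma_1-\gamma_k=\sum_{l\ge L}l\hat\phi_l^2v_1^{l-2}(1-r_k^{l-2})\ge\hat\phi_L^2\,\Delta\,v_1^{L-2}.
\]
For $k>P$ we have $\gamma_1-\gamma_k=\gamma_1\ge2\hat\phi_2^2+\hat\phi_L^2\Delta v_1^{L-2}$. This proves $\mu_j\ge0$.

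If $R\ge\eps$, then \eqref{eq:mu} gives $\mu_1\ge R^{-1}\sum_{k\ge2}(\gamma_1-\gamma_k)r_k^2$. When $R\ge2P$, the coordinates $k>P$ carry at least half of $R$, so $\mu_1\ge\hat\phi_2^2$. When $R<2P$, we have $\mu_1\ge\hat\phi_L^2\Delta v_1^{L-2}$ and $v_1^{-2}=1+R\le3(P\wedge D)$.
\end{proof}

The two cases at the end of this proof take the place of Stages 1.1 and 1.2 of \cite{RL}.

\section{From gradient flow to online SGD}\label{sec:sgd}

For martingale differences $Z_t$ and $s\ge2$, Burkholder's inequality \cite{Bur} states that $\|\sum_tZ_t\|_{L^s}\le(s-1)\|(\sum_tZ_t^2)^{1/2}\|_{L^s}$. With the triangle inequality in $L^{s/2}$, it gives
\begin{equation}\label{eq:burk}
\Big\|\sum_tZ_t\Big\|_{L^s}\le s\Big(\sum_t\norm{Z_t}_{L^s}^2\Big)^{1/2}.
\end{equation}
From now on $\Delta=1/\ell$, so that $\Delta\le1/4$. Let $\cF_t$ be the history before $\x_t$ is drawn.

\begin{proposition}[Convergence of one neuron]\label{prop:sgd}
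Let $1\le D\le d$ and $H=(P\wedge D)^{L/2-1}$. Let $\eps\in(0,1/4]$ satisfy $\log(3d/\eps)<\ell$. Start at $\bv_0\in\cC(D,2\Delta)$ and take $n$ steps of size $\eta$, where
\[
\eta\le\frac{4\eps}{\Lambda dPH},\qquad \eta n\ge\Lambda H .
\]
With probability at least $1-2nPe^{-\ell}$, the vector $\bv_n$ has positive first coordinate and $R(\bv_n)\le2\eps$.
\end{proposition}
\begin{proof}
Write $\cC=\cC(3D,\Delta)$. By Lemma~\ref{lem:drift}, $\mu_1\ge\kappa:=c/(\ell H)$ on $\cC\cap\{R\ge\eps\}$, for some $c\le1$. Put $n_0=\lceil\ell/(\eta\kappa)\rceil$, so that $n\ge n_0$. We may assume $n\le2n_0$. Indeed, a longer run splits into blocks with lengths in $[n_0,2n_0]$, the conclusion for one block puts the neuron back in $\cC(D,2\Delta)$, and the failure probabilities add. Thus $\eta n\lesssim\ell^2H$.

\medskip\noindent\emph{One step.}
Fix a potential $\Psi_j$ with matrix $\A$, and write $\bv=\bv_t$ and $\g=\g(\bv_t,\x_t)$. Suppose that $v_1>0$ and $\eta|g_1|\le v_1/2$. Then the first coordinate stays positive. Since $\log(1+z)\le z$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
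\begin{align}
\Psi_j(\bv_{t+1})-\Psi_j(\bv_t)
&=\log\Big(1+\frac{2\eta\,\bv^\top\A\g+\eta^2\g^\top\A\g}{\bv^\top\A\bv}\Big)-2\log\Big(1+\frac{\eta g_1}{v_1}\Big)\notag\\
&\le-\eta\mu_j(\bv_t)+Z_t+\xi_t,\label{eq:step}
\end{align}
where
\[
Z_t=\eta\inprod{\g-\E[\g\mid\cF_t]}{\nabla\Psi_j(\bv)},\qquad
\xi_t=\eta^2\Big(\frac{\g^\top\A\g}{\bv^\top\A\bv}+\frac{2g_1^2}{v_1^2}\Big)\ge0 .
\]
Let $\tau$ be the first time that $\bv_t\notin\cC$. Define $Z_t$ and $\xi_t$ by these formulas for all $t<\tau$, and as $0$ for $t\ge\tau$. Then the $Z_t$ are martingale differences.

\medskip\noindent\emph{The total noise.}
On $\cC$ we have $v_1^{-2}\le4d$ and $\tr\A/(\bv^\top\A\bv)\le8d/\eps$. For the second bound, use $\bv^\top\A\bv\ge\eps$ when $j=1$, and $\bv^\top\A\bv\ge v_1^2$ with $\tr\A=2$ otherwise. As $\norm{\A\bv}^2\le(\tr\A)\,\bv^\top\A\bv$, we also get $\norm{\nabla\Psi_j}^2\lesssim d/\eps$. Now apply \eqref{eq:moment} conditionally on $\cF_t$, with $s=2\ell$, to $\nabla\Psi_j$ and to the coordinate vectors. This gives
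\[
\sum_{t<n}\big(\norm{Z_t}_{L^\ell}^2+\norm{\xi_t}_{L^\ell}\big)\lesssim n\eta^2\,\ell^{2q+3}P\,\frac d\eps\lesssim\frac{\ell^{2q+5}}\Lambda=\frac{\Delta^4}{C_0}.
\]
Use \eqref{eq:burk} with $s=\ell$, Markov's inequality $\P(|X|>e\norm X_{L^\ell})\le e^{-\ell}$, and a union bound. For large $C_0$, with probability at least $1-(n+1)Pe^{-\ell}$, all $P$ potentials satisfy
\[
\max_{u\le n}\Big|\sum_{t<u}Z_t\Big|\le\frac\Delta{12},\qquad\sum_{t<n}\xi_t\le\frac\Delta{12}.
\]
We work on this event. The second bound forces $\eta|g_1|\le v_1/2$ at every step before $n\wedge\tau$, so we may sum \eqref{eq:step}:
\begin{equation}\label{eq:sum}
\Psi_j(\bv_u)\le\Psi_j(\bv_s)-\eta\sum_{t=s}^{u-1}\mu_j(\bv_t)+\frac\Delta4\qquad(0\le s\le u\le n\wedge\tau).
\end{equation}

\medskip\noindent\emph{The neuron stays in $\cC$.}
Take $s=0$ and $u=n\wedge\tau$ in \eqref{eq:sum}. Since $\mu_j\ge0$ and $e^{\Delta/4}\le1+\Delta/2\le3/2$, at time $u$ we have
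\[
\eps+R\le\tfrac32(\eps+D)\le3D,\qquad 1+r_j^2\le(2-2\Delta)(1+\Delta/2)\le2-\Delta\quad(2\le j\le P).
\]
So $\bv_u\in\cC$, which means that $\tau>n$.

\medskip\noindent\emph{The neuron converges.}
If $R(\bv_t)\ge\eps$ for all $t<n$, then \eqref{eq:sum} gives $\log\eps\le\Psi_1(\bv_n)\le\log(3D)-n\eta\kappa\le\log(3d)-\ell$, contrary to the hypothesis. Hence $R(\bv_s)<\eps$ for some $s<n$. Applying \eqref{eq:sum} from $s$ to $n$ gives $\eps+R(\bv_n)\le\frac32\cdot2\eps$.
\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}

The bound $\tilde O(dP^{L-1})$ comes from two requirements on a run of $n$ steps. The total drift $n\eta P^{1-L/2}$ must be large, and the total noise $n\eta^2dP$ must be small. Fitting $P$ directions at once also requires a final step size with $\eta dP^2$ small. This last condition follows from the first two exactly when $L\ge4$.

Like \cite{RL}, we rely on orthogonal directions of equal strength. Our upper bounds hold for both versions of the update, but the counterexample is proved only for the stated algorithm \eqref{eq:alg}. For the projected version with $L=3$ and $\eps_*>P^{-1/2}$, we neither prove nor refute the guarantee at the constant step size in \eqref{eq:RL}.

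\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Population and per-sample gradients}

Let $K(z)=\sum_{l\ge2}\hat\phi_l^2z^l$, which is $C^1$ on $[-1,1]$ by Assumption~\ref{ass}. For unit vectors $\bu,\bv$ we have $\E[h_k(\bu\cdot\x)h_l(\bv\cdot\x)]=\indi\{k=l\}(\bu\cdot\bv)^l$ \cite[Proposition 11.31]{OD}. Hence
\begin{equation}\label{eq:kernel}
\E[\phi(\bu\cdot\x)\phi(\bv\cdot\x)]=K(\bu\cdot\bv).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
By \eqref{eq:kernel}, $\E[f_*(\x)\phi(\bv\cdot\x)]=\sum_{k\le P}K(v_k)$ on the sphere. Differentiate in the tangent direction $\bu$; polynomial growth lets us do so under the expectation. As $K'(v_k)=\gamma_kv_k$ for $k\le P$, this is \eqref{eq:mean}.

For a standard Gaussian $z$, both $\phi(z)$ and $\phi'(z)$ have $L^s$ norm $O(s^{q/2})$. The $\phi(x_k)$ are independent and centered, so \eqref{eq:burk} gives
\begin{equation}\label{eq:fstar}
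\norm{f_*}_{L^s}\lesssim s^{1+q/2}\sqrt P .
\end{equation}
H\"older's inequality for the three factors of $f_*(\x)\phi'(\bv\cdot\x)(\bu\cdot\x)$ now gives \eqref{eq:moment}. Projecting $\g$ amounts to projecting $\bu$, which preserves both statements.
\end{proof}

\subsection{Typical structure at initialization}

Call a neuron \emph{good for $p\in[P]$} if it lies in $\cC(d,2\Delta)$ after coordinates $1$ and $p$ are exchanged. No neuron is good for two values of $p$.

\begin{lemma}\label{lem:init}
If $m\ge C_0P\log(P/\delta)$, then with probability at least $1-\delta$ every $p\in[P]$ has a good neuron at initialization.
\end{lemma}
\begin{proof}
Write a uniform neuron as $\z/\norm\z$ with $\z\sim\mathcal N(0,\Id_d)$. Define $u$ by $\P(z_1>u)=1/(4P)$, so that $1/2\le u\le\sqrt{2\log(4P)}$. Consider the events
\[
z_1\ge u+1/u,\qquad \max_{2\le k\le P}|z_k|\le u,\qquad\sum_{k\ge2}z_k^2\le4d .
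\]
The first has probability $\gtrsim1/P$, because $\P(z_1>y)$ is within constant factors of $e^{-y^2/2}/y$ for $y\ge1/2$. The other two are independent of the first. They fail with probability at most $1/2$ and $1/4$, by a union bound and Markov's inequality. So all three hold with probability at least $c/P$.

In that case $z_1\ge2$, so $R\le d$. Also $r_k^2\le|r_k|\le1-1/(1+u^2)\le1-2\Delta$ for $2\le k\le P$, since $\ell\ge10\log(4P)$. Thus the neuron is good for $1$. By symmetry, the probability that some $p$ has no good neuron among the first $m/2$ is at most $Pe^{-cm/(2P)}\le\delta$.
\end{proof}

\section{Stage 2: training the second layer}\label{app:stage2}

The first lemma shows that the squared errors of the neurons add up with no extra factor of $P$.

\begin{lemma}[Approximation]\label{lem:approx}
If $\bu_1,\dots,\bu_P$ are unit vectors with $\rho^2:=\sum_p\norm{\bu_p-\e_p}^2\le1$, then $\E\big(f_*(\x)-\sum_p\phi(\bu_p\cdot\x)\big)^2\lesssim\rho^2$.
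\end{lemma}
\begin{proof}
By \eqref{eq:kernel}, the expectation is $\sum_{p,k\le P}[K(\e_p\cdot\e_k)-2K(\bu_p\cdot\e_k)+K(\bu_p\cdot\bu_k)]$. A diagonal term equals $2K(1)-2K(\bu_p\cdot\e_p)\le K'(1)\norm{\bu_p-\e_p}^2$. For the other terms we use $|K(z)|\le K(1)z^2$. Clearly $\sum_{p\ne k}(\bu_p\cdot\e_k)^2\le\rho^2$. If $\bm E$ and $\bm D$ have columns $\e_p$ and $\bu_p-\e_p$, then
\[
\sum_{p\ne k}(\bu_p\cdot\bu_k)^2=\norm{\bm E^\top\bm D+\bm D^\top\bm E+\bm D^\top\bm D}_F^2\le(2\rho+\rho^2)^2\le9\rho^2.\qedhere
\]
\end{proof}

\begin{lemma}[Ridge regression]\label{lem:ridge}
Fix the first layer $\V$ and any $\ba_*\in\R^m$. If $N\lambda\ge\Lambda m$, then
\[
\E\,\Loss(\hat\ba,\V)\lesssim\Loss(\ba_*,\V)+\lambda\norm{\ba_*}^2+NPe^{-\ell}.
\]
\end{lemma}
\begin{proof}
Let $\z_n=(\phi(\bv_i\cdot\x_{T+n}))_{i\le m}$ and $y_n=f_*(\x_{T+n})$ for $n\le N+1$, where the last sample is a fresh test point. Put $\beta=4N\lambda$. Let $\tilde\ba$ minimize
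\[
\Phi(\ba)=\sum_{n=1}^{N+1}(y_n-\ba\cdot\z_n)^2+\beta\norm\ba^2,
\]
and let $r=y_{N+1}-\tilde\ba\cdot\z_{N+1}$. The $N+1$ residuals of $\tilde\ba$ have the same law, so
\[
\E r^2\le\frac{\E\Phi(\ba_*)}{N+1}\le2\Loss(\ba_*,\V)+4\lambda\norm{\ba_*}^2 .
\]
Let $\bm B=\beta\Id+\sum_{n\le N}\z_n\z_n^\top$. The normal equations are $\bm B\hat\ba=\sum_{n\le N}y_n\z_n$ and $\bm B\tilde\ba=\sum_{n\le N}y_n\z_n+r\z_{N+1}$. Therefore $y_{N+1}-\hat\ba\cdot\z_{N+1}=r(1+\z_{N+1}^\top\bm B^{-1}\z_{N+1})$. With $w=\norm{\z_{N+1}}^2/\beta$, we get
\[
2\,\E\,\Loss(\hat\ba,\V)\le\E[r^2(1+w)^2]\le4\,\E r^2+4\,\E[r^2w^\ell].
\]
Now $\norm w_{L^{2\ell}}\le Cm\ell^q/\beta\le1/e$, and $r^2\le\Phi(0)=\sum_ny_n^2$. By Cauchy--Schwarz and \eqref{eq:fstar}, $\E[r^2w^\ell]\le\norm{\Phi(0)}_{L^2}\,e^{-\ell}\lesssim NPe^{-\ell}$.
\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
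By Lemma~\ref{lem:init}, with probability at least $1-\delta$ we can choose a good neuron $i_p$ for each $p\in[P]$. Condition on the initialization, and apply Proposition~\ref{prop:sgd} twice to each of these neurons, with $\e_p$ in the role of $\e_1$.

For the first $T_1$ steps take $D=d$ and $\eps=1/4$, so that $H=P^{L/2-1}$. The neuron ends with $R\le1/2$, hence in $\cC(1,2\Delta)$. For the remaining $T_2$ steps take $D=1$ and $\eps=\eps_*\delta/(4P)$, so that $H=1$. In both cases the conditions on the step size and the number of steps are those of the theorem. The total failure probability is at most $2TP^2e^{-\ell}\le\delta$.

For a unit vector with $v_1>0$ we have $\norm{\bv-\e_1}^2=2(1-v_1)\le v_1^{-2}-1=R$. Hence $\sum_p\norm{\bv_{T,i_p}-\e_p}^2\le\eps_*\delta$. Let $\ba_*$ be the indicator vector of $\{i_1,\dots,i_P\}$. Conditionally on such a $\V_T$, Lemmas~\ref{lem:approx} and~\ref{lem:ridge} give
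\[
\E\,\Loss(\hat\ba,\V_T)\lesssim\eps_*\delta+\lambda P+NPe^{-\ell}\lesssim\eps_*\delta .
\]
Markov's inequality finishes the proof.
\end{proof}

\section{A counterexample for $L=3$}\label{app:counter}

We show that the noise keeps the whole span of the neurons away from the target directions. Below, ``w.h.p.'' means with probability tending to $1$ as $d\to\infty$. We use three standard facts, in which $U,U'$ are polynomials of degree at most $5$ in a standard Gaussian vector.
\begin{itemize}
\item[(F1)] $\norm U_{L^8}\lesssim\norm U_{L^2}$, by hypercontractivity \cite{OD}.
\item[(F2)] $\norm{UU'}_{L^2}\gtrsim\norm U_{L^2}\norm{U'}_{L^2}$. This follows from a union bound and the inequality $\P(|U|<t\norm U_{L^2})\lesssim t^{1/5}$ of \cite{CW}.
\item[(F3)] A $d\times T$ standard Gaussian matrix has operator norm $O(\sqrt d+\sqrt T)$ w.h.p.\ \cite{Ver}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
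Let $\theta=c_0\eta dP\le1$, with $c_0$ a small constant, and let $\J=\diag(-\theta\Id_P,\Id_{d-P})$. Let $S$ be the span of the final neurons. We claim that w.h.p.
\begin{equation}\label{eq:cone}
\y^\top\J\y\ge0\quad\text{for all }\y\in S .
\end{equation}
Given this, every unit $\y\in S$ has $\sum_{p\le P}y_p^2\le1/(1+\theta)$, so $\dist(\e_p,S)^2\ge\theta/2$ for $p\le P$. Keeping only the degree-two Hermite component of the error, we obtain for every $\ba$
\[
2\Loss(\ba,\V_T)\ge\Big\|\sum_{p\le P}\e_p\e_p^\top-\sum_ia_i\bv_{T,i}\bv_{T,i}^\top\Big\|_F^2\ge\sum_{p\le P}\dist(\e_p,S)^2\ge\frac{P\theta}2,
\]
as required. It remains to prove \eqref{eq:cone}.

\medskip\noindent\emph{Step 1: reduction to two quadratic forms.}
Let $n_0=\lceil d^{1/4}\rceil$, and let $S_0$ be the span of the initial neurons and $\x_0,\dots,\x_{n_0-1}$. Its law is rotation invariant, so the squared projections of $\e_1,\dots,\e_P$ onto it have expected sum at most $P(m+n_0)/d=o(1)$. Hence w.h.p.\ $\y^\top\J\y\ge\norm\y^2/2$ on $S_0$. If $T\le n_0$, then $S\subseteq S_0$ and we are done. Assume $T>n_0$.

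Define unnormalized neurons by $\w_{0,i}=\bv_{0,i}$ and $\w_{t+1,i}=\w_{t,i}+\eta\norm{\w_{t,i}}\g(\bv_{t,i},\x_t)$, so that $\bv_{t,i}=\w_{t,i}/\norm{\w_{t,i}}$. For $\bb\in\R^m$ let $\y_t=\sum_ib_i\w_{t,i}$. Then $\y_T$ ranges over $S$, and
\[
\y_{t+1}=\y_t+s_t\x_t,\qquad s_t=\eta f_*(\x_t)Q_t(\x_t),\qquad Q_t(\x)=\sum_ib_i\norm{\w_{t,i}}\phi'(\bv_{t,i}\cdot\x).
\]
Norms of $Q_t$ are taken over $\x$ only. Since $\phi'=\sqrt2h_1+\sqrt3h_2$, the degree-one part of $Q_t$ is $\sqrt2\,\y_t\cdot\x$, so $\norm{Q_t}_{L^2}\ge\norm{\y_t}$. Consider the quadratic forms
\[
F(\bb)=\norm{\y_0}^2+d\sum_{t<T}s_t^2,\qquad G(\bb)=\sum_{t<T}\zeta_t,\quad\text{where }\zeta_t=2s_t\x_t^\top\J\y_t+\frac d4s_t^2 .
\]
W.h.p.\ $\x_t^\top\J\x_t\ge d/2$ for all $t<T$. Telescoping then gives $\y_T^\top\J\y_T\ge F(\bb)/4+G(\bb)$, so it suffices to show $G\ge-F/4$. By (F3), w.h.p.\ we also have, for all $\bb$,
\begin{equation}\label{eq:ymax}
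\max_{t\le T}\norm{\y_t}^2\le P^7F(\bb),\qquad|G(\bb)|\le\poly(d)F(\bb).
\end{equation}

\medskip\noindent\emph{Step 2: a fixed $\bb$.}
Condition on $\cF_t$ and suppose $\norm{\y_t}\le1$. Put $u=\x_t^\top\J\y_t$ and $z=ds_t$, so that $d\zeta_t=2uz+z^2/4$. Here $u$ is a centered Gaussian of variance at most $1$. By (F2), $\omega^2:=\E z^2\gtrsim(\eta d)^2P\norm{Q_t}_{L^2}^2$.

As $f_*$ is orthogonal to affine functions, integration by parts gives $\E[\x f_*Q_t]=\E[Q_t\nabla f_*]$. This vector is supported on the first $P$ coordinates. Its norm is at most $\sqrt5\norm{Q_t}_{L^2}$, by Bessel's inequality for the orthogonal functions $\phi'(x_k)$. Hence, for small $c_0$,
\[
|\E[uz]|\le\sqrt5\,\eta d\,\theta\norm{Q_t}_{L^2}\norm{\y_t}\le\omega^2/16 .
\]
If $\omega\le10$, let $Y=d\zeta_t$. Then $\E Y\ge\omega^2/8$, and $\norm Y_{L^4}\lesssim\omega$ by (F1). If $\omega>10$, let $Y=(10z/\omega)^2/8-8u^2$. Then $\E Y\ge4$ and $\norm Y_{L^4}\lesssim1$. Since $2uz+z^2/4\ge z^2/8-8u^2$, in both cases $d\zeta_t\ge Y\ge-8u^2$ and $\norm Y_{L^4}^2\lesssim\E Y$. The inequality $e^{-a}\le1-a+a^2e^{\max\{-a,0\}}$ now gives, for a small constant $c_1$,
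\[
\E e^{-c_1d\zeta_t}\le1-c_1\E Y+c_1^2\norm Y_{L^4}^2\big\|e^{8c_1u^2}\big\|_{L^2}\le1 .
\]
So $\exp(-c_1d\sum_{t<T}\zeta_t\indi\{\norm{\y_t}\le1\})$ has unconditional mean at most $1$. Therefore
\begin{equation}\label{eq:fixed}
\P\Big(\max_{t\le T}\norm{\y_t}\le1\ \text{ and }\ G(\bb)\le-d^{-1/2}\Big)\le e^{-c_1\sqrt d}.
\end{equation}

\medskip\noindent\emph{Step 3: crude bounds on $F$.}
We show that w.h.p., for all $\bb$,
\begin{equation}\label{eq:crude}
d^{-2}\norm\bb^2\le F(\bb)\le e^{d^{1/10}}\norm\bb^2 .
\end{equation}
By \eqref{eq:moment} and $\eta\le1/(dP)$, we have $\E[\norm{\w_{t+1,i}}^2\mid\cF_t]\le(1+C/d)\norm{\w_{t,i}}^2$. So $\E\tr F\le\poly(d)e^{CP^6}$, and Markov's inequality gives the upper bound.

For the lower bound we use the first $n_0$ steps. W.h.p., for all $t<n_0$ and all $i$,
\[
|f_*(\x_t)|\le P,\quad\norm{\x_t}\le2\sqrt d,\quad|\bv_{t,i}\cdot\x_t|\le\log d,\quad|(\bv_{t,i}-\bv_{0,i})\cdot\x_t|\le\norm{\bv_{t,i}-\bv_{0,i}}\log d .
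\]
Then $\norm{\w_{t,i}-\bv_{0,i}}\le d^{-1/5}$ for these $t$, and $|s_t/\eta-f_*(\x_t)Q_0(\x_t)|\le o(1)\norm\bb$. Given the initialization, the quadratic form $n_0^{-1}\sum_{t<n_0}f_*(\x_t)^2Q_0(\x_t)^2$ in $\bb$ is an i.i.d.\ average. The expected squared Frobenius distance of its matrix from the mean is $O(m^2P^2/n_0)=o(1)$. By (F2), the mean is at least $cP\norm{Q_0}_{L^2}^2$. With $\rho_{ij}=\bv_{0,i}\cdot\bv_{0,j}$, w.h.p.
\[
\norm{Q_0}_{L^2}^2=\sum_{i,j}b_ib_j(2\rho_{ij}+3\rho_{ij}^2)\ge\norm\bb^2,
\]
because the coefficients are $5$ on the diagonal, $1$ for antipodal pairs, and $o(1/m)$ elsewhere. Thus $F(\bb)\ge d\eta^2\norm\bb^2\ge d^{-2}\norm\bb^2$ for large $d$.

\medskip\noindent\emph{Step 4: all $\bb$.}
The lattice $e^{-d^{1/5}}\mathbb Z^m$ has $e^{o(\sqrt d)}$ points of norm at most $2d$, so w.h.p.\ the event in \eqref{eq:fixed} occurs for none of them. Scale any $\bb\ne0$ so that $F(\bb)=P^{-8}$, and let $\bb'$ be a nearest lattice point. By \eqref{eq:ymax} and \eqref{eq:crude}, we have $\norm{\bb'}\le2d$, and passing from $\bb$ to $\bb'$ changes $F$ and $G$ by $o(1/d)$. By \eqref{eq:ymax} again, the path $(\y_t)$ of $\bb'$ stays in the unit ball. Hence $G(\bb')>-d^{-1/2}$, and $G(\bb)\ge-2d^{-1/2}\ge-F(\bb)/4$. This proves \eqref{eq:cone}.
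\end{proof}

\end{document}
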